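# Consistent Losses for Adversarial Robust Reject Option Classification: Exact Conditions and Optimal Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier used in a high-risk application should withstand perturbed inputs and should be allowed to abstain. Which surrogate losses lead to an optimal classifier of this kind? Shah, Chaudhari and Manwani (2024) studied the pointwise version of this question, calibration, for linear classifiers. We answer it at the level of risks, over all measurable classifiers and for every nonnegative Borel margin loss.

First, we show that a surrogate is consistent if and only if it satisfies two conditions at the single class probability $1-d$, where $d$ is the cost of rejection. Every consistent surrogate obeys a linear excess risk bound, and we find its optimal constant. For continuous non-increasing losses, the result extends to ReLU networks of unrestricted width.

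Next, we correct the published characterization for linear classifiers. For that class, no continuous surrogate is calibrated, and essentially only the target loss is consistent. Our method also gives the optimal constant in the linear adversarial risk bound without rejection, which was known up to a factor of two. Finally, we decide when the shifted double sigmoid and double ramp losses are consistent.

## 1 Introduction

Small changes to an input can change the prediction of a trained model (Szegedy et al., 2013). Adversarial training counters this by minimizing the largest loss over a ball around each example (Madry et al., 2018). A second safeguard is the reject option, which lets the classifier pay a fixed cost $d<1/2$ instead of risking a mistake (Chow, 1970). The loss that combines the two safeguards is discontinuous, so training uses a surrogate. The surrogate is *consistent* if minimizing its risk also minimizes the target risk. It is *calibrated* if the same holds conditionally on each input.

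Shah et al. (2024) began the calibration analysis of this combined setting. Their main theorem gives conditions for a margin loss to be calibrated over unit-norm linear classifiers. They propose two shifted losses as candidates, and leave open both a proof of calibration and the extension to richer classes. Consistency is a further question, because the perturbation balls of different examples overlap and the risk cannot be minimized one input at a time.

This paper characterizes consistency and determines the optimal constant in the resulting risk bound. It also settles the linear case, where the published conditions need correction.

#### Key Contributions

- We give a necessary and sufficient condition for consistency in the adversarial reject option setting, with an optimal linear excess risk bound (Theorem 5). The surrogate need not be continuous, monotone or bounded. For continuous non-increasing surrogates, the same condition characterizes calibration and consistency for ReLU networks (Theorem 9).
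- We show that no loss satisfies the conditions of Shah et al. (2024, Theorem 10), and we give the correct characterization for linear classifiers (Theorem 10). We also characterize consistency for that class (Theorem 12).
- Without rejection, we improve the linear bound of Frank (2025) to the optimal constant. We also remove a hypothesis that she conjectured to be unnecessary (Theorem 13).
- At a fixed rejection threshold, the shifted double sigmoid loss is never consistent, although a reweighted version can be. The shifted double ramp loss is consistent exactly in an explicit parameter range (Propositions 14 and 15).

## 2 Related Work

### 2.1 Calibrated Surrogates for Adversarial Classification

Bao et al. (2020) studied calibration for robust linear classification, and Awasthi et al. (2021) treated further hypothesis sets. The latter also proved that no continuous margin loss is consistent for the adversarial zero-one loss over linear classifiers. Meunier et al. (2022) showed that convex losses fail over all measurable functions, using scores that oscillate around the decision threshold. Our necessity proofs adapt their idea.

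### 2.2 Consistency under Adversarial Attacks

The closest results concern classification without rejection and continuous non-increasing losses $\phi$. Building on Pydi and Jog (2021), Frank and Niles-Weed (2023, 2024) proved a minimax theorem. They deduced that $\phi$ is adversarially consistent if and only if
$$\kappa_0=\phi(0)-\inf_\alpha\tfrac12\big(\phi(\alpha)+\phi(-\alpha)\big)>0 .$$
Frank (2025) proved a linear excess risk bound with constant $1/\kappa_0$, and showed that it can be improved by at most a factor of two.

We use their minimax theorem, and their strategy of comparing conditional risks under an optimal attack. Our extension of the minimax theorem uses a standard level-set argument, related to those of Bungert et al. (2023) and Li and Telgarsky (2023).

### 2.3 Reject Option Classification

Without an adversary, there are consistent convex surrogates for rejection (Bartlett and Wegkamp, 2008). The double ramp loss is due to Manwani et al. (2015), and the double sigmoid loss to Shah and Manwani (2020). Kato et al. (2020) and Chen et al. (2023) combine rejection with adversarial training.

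Montreuil et al. (2025a,b) prove risk bounds for particular surrogates in adversarial learning to defer. Their bounds involve minimizability gaps, which compare the optimal risk with the average of the pointwise optima. Our bounds contain no such terms.

## 3 Preliminaries

### 3.1 Notations

Let $n\ge2$, and let $B_2(\mathbf x,r)$ be the closed Euclidean ball in $\mathbb R^n$. Examples $(\mathbf x,y)$ are drawn from a distribution $\mathcal P$ on $B_2(\mathbf 0,1)\times\{\pm1\}$. We write $[t]_+=\max\{t,0\}$.

We fix a perturbation radius $\gamma>0$, a rejection threshold $\rho>0$ and a rejection cost $d\in(0,\frac12)$. Throughout,
$$\theta=1-d .$$
The set of all Borel functions $f:\mathbb R^n\to\mathbb R$ is $\mathcal H_{\rm all}$, and $\mathcal H_{\rm lin}=\{\mathbf x\mapsto\mathbf w\cdot\mathbf x:\|\mathbf w\|=1\}$.

### 3.2 Binary Classification Problem

A *loss* is a Borel function $L:\mathbb R\times\{\pm1\}\to[0,\infty)$. It is a *margin loss* if $L(t,y)=\phi(yt)$, and we then identify it with $\phi$. Its conditional risk and minimal conditional risk are
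$$\mathcal C_L(\alpha,\eta)=\eta L(\alpha,1)+(1-\eta)L(\alpha,-1),\qquad \mathcal C_L^*(\eta)=\inf_{\alpha\in\mathbb R}\mathcal C_L(\alpha,\eta).$$
Margin losses satisfy $\mathcal C_\phi(\alpha,\eta)=\mathcal C_\phi(-\alpha,1-\eta)$.

For nonempty $S\subseteq\mathbb R$, the function $\eta\mapsto\inf_{\alpha\in S}\mathcal C_L(\alpha,\eta)$ is finite, concave and upper semicontinuous on $[0,1]$. It is therefore **continuous**, even when $L$ is not.

The adversarial loss and risk are
$$L^\gamma(f,\mathbf x,y)=\sup_{\mathbf x'\in B_2(\mathbf x,\gamma)}L(f(\mathbf x'),y),\qquad \mathcal R^\gamma_L(f)=\mathbb E\,L^\gamma(f,\mathbf x,y).$$
The supremum is universally measurable (Frank and Niles-Weed, 2024, Theorem 1), and expectations use the completed measure. We put $\mathcal R_L^{\gamma,*}=\inf_{f\in\mathcal H_{\rm all}}\mathcal R_L^\gamma(f)$ and $\Delta\mathcal R_L^\gamma(f)=\mathcal R_L^\gamma(f)-\mathcal R_L^{\gamma,*}$.

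### 3.3 Consistency and Calibration

The *$\mathcal H$-excess risk* of $f$ is its risk minus the infimum of the risk over $\mathcal H$. Let $\mathcal P_{\mathbf x,\eta}$ be the distribution with the single input $\mathbf x$ and $\Pr(y=1)=\eta$.

**Definition 1 ($\mathcal H$-Consistency).** A surrogate is $\mathcal H$-consistent for a target if, under every distribution, every sequence in $\mathcal H$ whose surrogate $\mathcal H$-excess risk tends to zero also has target $\mathcal H$-excess risk tending to zero.

**Definition 2 ($\mathcal H$-Calibration; Steinwart, 2007).** A surrogate is $\mathcal H$-calibrated if the same implication holds under every $\mathcal P_{\mathbf x,\eta}$. It is *uniformly* $\mathcal H$-calibrated if, for each $\epsilon>0$, there is $\delta>0$ such that surrogate excess below $\delta$ implies target excess below $\epsilon$, for all $\mathcal P_{\mathbf x,\eta}$ and $f\in\mathcal H$.

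Consistency and uniform calibration each imply calibration.

### 3.4 Duality for Adversarial Risks

An *attack* is a random vector $\mathbf z$, jointly distributed with $(\mathbf x,y)\sim\mathcal P$, such that $\|\mathbf z-\mathbf x\|\le\gamma$ almost surely. Put $\eta_{\mathbf z}=\Pr(y=1\mid\mathbf z)$. Since $L^\gamma(f,\mathbf x,y)\ge L(f(\mathbf z),y)$, conditioning on $\mathbf z$ gives
$$\mathcal R_L^{\gamma,*}\ge\mathbb E\,\mathcal C_L^*(\eta_{\mathbf z}).\tag{1}$$

**Theorem 3 (Frank and Niles-Weed, 2023, Theorem 2).** *If the margin loss $\phi$ is continuous, non-increasing and tends to $0$ at $+\infty$, then $\mathcal R_\phi^{\gamma,*}=\max_{\mathbf z}\mathbb E\,\mathcal C_\phi^*(\eta_{\mathbf z})$.*

The original statement maximizes over $\infty$-Wasserstein balls around the two class measures. The two forms agree because the infimum defining that distance is attained by a coupling.

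### 3.5 Reject Option Classifier

The classifier predicts $\operatorname{sign}f(\mathbf x)$ when $|f(\mathbf x)|>\rho$, and rejects otherwise. Its margin loss is
$$\ell_d(t)=(1-d)\,\mathbf 1_{\{t<-\rho\}}+d\,\mathbf 1_{\{t\le\rho\}},\qquad\text{with}\qquad\mathcal C^*_{\ell_d}(\eta)=\min\{\eta,1-\eta,d\}.$$
Our target is $\ell_d^\gamma$. Shah et al. (2024) take the supremum of each indicator separately. This gives the same loss, because the two events are nested.

For $f\in\mathcal H_{\rm lin}$ and non-increasing $\phi$, including $\ell_d$, the worst perturbation is $-\gamma y\mathbf w$. Hence
$$\phi^\gamma(f,\mathbf x,y)=\phi(yf(\mathbf x)-\gamma).\tag{2}$$

## 4 Proposed Work: Consistency in the Adversarial Robust Reject Option Setting

### 4.1 Characterization and Optimal Excess Risk Bound

The optimal decision changes from rejection to prediction at $\eta=\theta$. A surrogate must change its preference at the same point. It must also penalize a score that the adversary can move across the threshold. The next definition makes both requirements precise.

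**Definition 4 (Balance and Barrier).** A margin loss $\phi$ is *balanced* if
$$\inf_{|\alpha|\le\rho}\mathcal C_\phi(\alpha,\theta)=\inf_{\alpha>\rho}\mathcal C_\phi(\alpha,\theta)=\mathcal C_\phi^*(\theta).$$
Let $p=\inf_{|t|\le\rho}\phi(t)$ and $q=\inf_{t<-\rho}\phi(t)$. The *barrier* of $\phi$ is the nonnegative number
$$\kappa(\phi)=\inf_{\alpha\ge-\rho}\Big[\theta\max\{\phi(\alpha),p\}+d\max\{\phi(-\alpha),q\}\Big]-\mathcal C_\phi^*(\theta).\tag{3}$$

**Theorem 5.** *Let $\phi$ be any margin loss. Then $\phi^\gamma$ is $\mathcal H_{\rm all}$-consistent for $\ell_d^\gamma$ if and only if $\phi$ is balanced and $\kappa(\phi)>0$. In that case, for every distribution and every Borel $f$,*
$$\Delta\mathcal R^\gamma_{\ell_d}(f)\le\frac{d(1-d)}{\kappa(\phi)}\,\Delta\mathcal R^\gamma_\phi(f).\tag{4}$$
*For each such $\phi$, the constant in (4) is the smallest possible.*

Neither the criterion nor the constant depends on $\gamma>0$ or on the dimension.

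No convex loss is consistent. Indeed, if $\phi$ is convex and balanced, then $\rho$ minimizes $\mathcal C_\phi(\cdot,\theta)$. Also $p\le\phi(\rho)$ and $q\le\phi(-\rho)$, so taking $\alpha=\rho$ in (3) gives $\kappa(\phi)=0$.

The bound (4) rests on three lemmas. The first removes the regularity assumptions from the minimax identity.

**Lemma 6.** *Every margin loss satisfies $\mathcal R_\phi^{\gamma,*}=\sup_{\mathbf z}\mathbb E\,\mathcal C_\phi^*(\eta_{\mathbf z})$. The infimum defining $\mathcal R_\phi^{\gamma,*}$ may be restricted to functions with finitely many values.*

The second lemma reduces a risk bound to an inequality about three scores $(\alpha,s_+,s_-)\in\mathbb R^3$. Here $\alpha$ represents the score at a point shared by the balls of a positive and a negative example. The scores $s_\pm$ represent the points of the two balls that are worst for a target $L$. For $y=\pm1$, put
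$$S_y=\max\{\phi(y\alpha),\phi(ys_y)\},\qquad T_y=\max\{L(\alpha,y),L(s_y,y)\}.$$

**Lemma 7.** *Let $L$ take finitely many values, let $\lambda>0$, and let $e:[0,1]\to[0,\infty)$ be bounded and Borel. Suppose that, for all triples and all $\eta\in[0,1]$,*
$$\lambda\big[\eta T_++(1-\eta)T_--\mathcal C_L^*(\eta)-e(\eta)\big]\le\eta S_++(1-\eta)S_--\mathcal C_\phi^*(\eta).\tag{5}$$
*Then, for every distribution, attack and Borel $f$,*
$$\lambda\big[\Delta\mathcal R_L^\gamma(f)-\mathbb E\,e(\eta_{\mathbf z})\big]\le\mathcal R_\phi^\gamma(f)-\mathbb E\,\mathcal C_\phi^*(\eta_{\mathbf z}).$$

The third lemma shows that the conditions at $\eta=\theta$ control all other class probabilities, with no loss in the constant.

**Lemma 8.** *If $\phi$ is balanced and $\kappa(\phi)>0$, then (5) holds with $L=\ell_d$, $e=0$ and $\lambda=\kappa(\phi)/(d\theta)$.*

### 4.2 Continuous Surrogates and ReLU Networks

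Let $\mathcal H_{\rm NN}$ consist of the networks $c_0+\sum_{j=1}^kc_j[\mathbf w_j\cdot\mathbf x+b_j]_+$, with arbitrary width and weights. It contains all affine functions. It is also dense in the continuous functions on every compact set (Leshno et al., 1993).

**Theorem 9.** *Let $\phi$ be a continuous non-increasing margin loss. Then $\kappa(\phi)=\mathcal C_\phi(\rho,\theta)-\mathcal C_\phi^*(\theta)$, and the criterion of Theorem 5 becomes*
$$\min_{|\alpha|\le\rho}\mathcal C_\phi(\alpha,1-d)=\inf_{\alpha>\rho}\mathcal C_\phi(\alpha,1-d)<\mathcal C_\phi(\rho,1-d).\tag{6}$$
*Let $\mathcal H\subseteq\mathcal H_{\rm all}$ contain all affine functions.*

1. *Calibration and uniform calibration of $\phi^\gamma$ for $\ell_d^\gamma$ over $\mathcal H$ are each equivalent to (6).*
2. *Suppose also that $\mathcal H$ uniformly approximates every continuous function on $B_2(\mathbf 0,1+\gamma)$, as $\mathcal H_{\rm NN}$ does. Then $\mathcal H$-consistency is equivalent to (6). Under (6), the bound (4) holds for the $\mathcal H$-excess risks.*

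### 4.3 Calibration for Linear Classifiers

In this subsection and the next we use the setting of Shah et al. (2024). Assume that
$$a=\rho-\gamma>0,\qquad b=\rho+\gamma<1 .$$
The surrogate is $\ell(yf(\mathbf x))$ for a margin loss $\ell$, without a supremum. By (2), the target is $\ell_d(yf(\mathbf x)-\gamma)$.

At $\|\mathbf x\|=1$, the conditions of their Theorem 10 read
$$\inf_{a<\alpha\le1}\mathcal C_\ell(\alpha,\tfrac12)>\inf_{0\le\alpha\le1}\mathcal C_\ell(\alpha,\tfrac12),\qquad \inf_{-1\le\alpha\le b}\mathcal C_\ell(\alpha,\eta)>\inf_{|\alpha|\le1}\mathcal C_\ell(\alpha,\eta)\quad(\eta>\tfrac12).$$
The second condition makes the infima over $(b,1]$ and $[-1,1]$ equal for all $\eta>\frac12$. By continuity they are equal at $\eta=\frac12$, which contradicts the first condition. Thus no loss satisfies both, although the target is calibrated for itself. The minimizer must jump at $\eta=1-d$, not at $\eta=\frac12$.

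For $r\in(b,1]$, define
$$I(\eta)=\inf_{|\alpha|\le a}\mathcal C_\ell(\alpha,\eta),\qquad J(\eta)=\inf_{a<\alpha\le b}\mathcal C_\ell(\alpha,\eta),\qquad K_r(\eta)=\inf_{b<\alpha\le r}\mathcal C_\ell(\alpha,\eta).$$

**Theorem 10.** *A margin loss $\ell$ is $\mathcal H_{\rm lin}$-calibrated for $\ell_d^\gamma$ if and only if, for all $r\in(b,1]$,*
$$J(\eta)>I(\eta)\qquad\text{for }0\le\eta<1,\tag{7}$$
$$K_r(\eta)>I(\eta)\qquad\text{for }d\le\eta<1-d,\tag{8}$$
$$\min\{I(\eta),K_r(1-\eta)\}>K_r(\eta)\qquad\text{for }1-d<\eta\le1.\tag{9}$$
*If $\ell$ is bounded on $[-1,1]$, it is uniformly calibrated if and only if, in addition, for each fixed $\eta$ the gaps in (8) and (9) are bounded away from zero as $r$ varies.*

### 4.4 Negative Results for Linear Classifiers

**Corollary 11.** *A margin loss that is continuous at the two points $\pm(\rho+\gamma)$ is not $\mathcal H_{\rm lin}$-calibrated for $\ell_d^\gamma$.*

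This contains the negative result of Shah et al. (2024) for differentiable convex losses. It also rules out $\mathcal H_{\rm lin}$-calibration of both their candidate losses, for all parameters.

The obstruction comes from inputs of norm close to $\rho+\gamma$. Normalizing the inputs removes that obstruction but does not give consistency, since the next theorem is proved using only smooth densities on the unit sphere. Let $\mathcal D$ be the set of distributions under which $\mathbf w\cdot\mathbf x$ has a Lebesgue density for every unit vector $\mathbf w$.

**Theorem 12.** *A margin loss $\ell$ that is bounded on $[-1,1]$ is $\mathcal H_{\rm lin}$-consistent for $\ell_d^\gamma$ over the distributions in $\mathcal D$ if and only if there are $c_1>0$ and $c_0\in\mathbb R$ such that*
$$\ell(t)=c_1\,\ell_d(t-\gamma)+c_0\quad\text{for almost every }t\in[-1,1].$$

The proof uses spherical harmonics, which Daniely et al. (2014) also used to prove limitations of surrogate minimization.

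### 4.5 Optimal Bound without the Reject Option

Let $\ell_{01}(t,1)=\mathbf 1_{\{t\le0\}}$ and $\ell_{01}(t,-1)=\mathbf 1_{\{t>0\}}$.

**Theorem 13.** *Let $\phi$ be as in Theorem 3, and let $\mathbf z$ attain the maximum there. Let $\xi\in[0,\frac12]$ satisfy $\kappa_\xi:=\phi(0)-\mathcal C_\phi^*(\frac12+\xi)>0$. Then, for every Borel $f$,*
$$\Delta\mathcal R^\gamma_{\ell_{01}}(f)\le\frac{\frac12+\xi}{\kappa_\xi}\,\Delta\mathcal R_\phi^\gamma(f)+\big(\tfrac12+\xi\big)\Pr\big(|\eta_{\mathbf z}-\tfrac12|<\xi\big).$$
*For each $\phi$ and $\xi$, the coefficient of $\Delta\mathcal R_\phi^\gamma(f)$ is the smallest possible.*

Frank (2025, Theorems 9 and 10) has the coefficient $1/\kappa_\xi$. At $\xi=0$, Theorem 13 halves it to the optimal distribution-free value $1/(2\kappa_0)$. For the bound with the probability term, she assumes that the optimal attack is induced by transport maps, and conjectures that this is unnecessary. Theorem 13 confirms the conjecture for this bound. We do not treat her nonlinear bound.

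**NOTE:** All proofs are given in the appendices.

## 5 Consistent Surrogates for $\ell_d^\gamma$

We now apply Theorem 9 to the two candidates of Shah et al. (2024), used inside the supremum. By (2), their shift $\beta\ge\gamma$ corresponds to the shift $s=\beta-\gamma\ge0$ here. Both candidates are multiples of $\phi_d$, where
$$\phi_w(t)=w\,\chi(t-\rho)+(1-w)\,\chi(t+\rho)$$
and $\chi$ decreases from $1$ to $0$. In this section the threshold $\rho$ remains fixed, and "consistent" refers equally to $\mathcal H_{\rm all}$ and $\mathcal H_{\rm NN}$.

### 5.1 Shifted Double Sigmoid Loss

This loss is $2\phi_d$ with $\chi(t)=1/(1+e^{\mu(t-s)})$ and $\mu>0$.

**Proposition 14.** *The shifted double sigmoid loss is not consistent for any $\mu>0$ and $s\ge0$. However, if $\chi(\rho)<d(1-d)(1-e^{-\mu s})$, then $\phi_w$ is consistent for some $w\in[d-\chi(\rho),d)$.*

The hypothesis holds for $0<s<\rho$ and all large $\mu$. Thus real-analytic consistent surrogates exist.

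### 5.2 Shifted Double Ramp Loss

This loss is $(1+\mu)\phi_d$ with $\chi(t)=\min\{1,[\mu+s-t]_+/(\mu+\mu^2)\}$.

**Proposition 15.** *Let $0<\mu<1$ and $s\ge0$. The shifted double ramp loss is consistent if and only if $s+\mu\le\rho$. In that case, the optimal constant in (4) is*
$$\frac1{\min\{1+\mu,\;1-\mu+2s/\mu\}}.$$

The shift therefore improves the constant until $s=\mu^2$, and gives no further gain after that.

## 6 Conclusion and Future Work

Consistency for adversarial classification with rejection is decided by balance and a positive barrier at $\eta=1-d$. The barrier also determines the optimal constant in the excess risk bound. Continuous surrogates can meet these conditions for rich hypothesis sets, whereas none is even calibrated for unit-norm linear classifiers. Our results assume two classes and a fixed threshold. Multiclass rejection, learned thresholds and consistency for networks of bounded size are left for future work.

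## Appendix A. Proof of Lemma 6

Fix $\epsilon>0$. Since $\mathcal C_\phi^*$ is continuous, the sets $\{\eta:\mathcal C_\phi(t,\eta)<\mathcal C_\phi^*(\eta)+\epsilon\}$, for $t\in\mathbb R$, form an open cover of $[0,1]$. Hence some finite set $F=-F$ satisfies $\min_{t\in F}\mathcal C_\phi(t,\cdot)\le\mathcal C_\phi^*+\epsilon$.

Among the vectors $(\phi(t),\phi(-t))$ with $t\in F$, keep the distinct ones that are coordinatewise minimal. List them as $(a_i,b_i)=(\phi(t_i),\phi(-t_i))$ for $0\le i\le k$, with $a_i$ strictly decreasing and $b_i$ strictly increasing. The list is invariant under swapping coordinates, so $b_i=a_{k-i}$.

Define $\psi(i-k/2)=a_i$. Interpolate linearly between these points, and extend $\psi$ by constants outside $[-k/2,k/2]$. Then $\psi$ is continuous and non-increasing, and $\psi(-(i-k/2))=b_i$. By piecewise linearity,
$$\mathcal C_\psi^*=\min_i\mathcal C_\phi(t_i,\cdot)\le\mathcal C_\phi^*+\epsilon .$$
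Theorem 3, applied to $\psi-a_k$, gives an attack $\mathbf z$ and a Borel function $g$ with
$$\mathcal R_\psi^\gamma(g)\le\mathbb E\,\mathcal C_\phi^*(\eta_{\mathbf z})+2\epsilon .$$
We may assume $|g|\le k/2$, since clipping does not change the loss.

For $u\in[0,1)$ and $|s|\le k/2$, let $j_u(s)=\lfloor s+k/2+u\rfloor\in\{0,\dots,k\}$. Then
$$\int_0^1a_{j_u(s)}\,du=\psi(s),\qquad\int_0^1b_{j_u(s)}\,du=\psi(-s).$$
Put $f_u=t_{j_u(g)}$. Let $m(\mathbf x)$ and $M(\mathbf x)$ be the infimum and supremum of $g$ on $B_2(\mathbf x,\gamma)$. By monotonicity,
$$\phi^\gamma(f_u,\mathbf x,1)\le a_{j_u(m(\mathbf x))},\qquad\phi^\gamma(f_u,\mathbf x,-1)\le b_{j_u(M(\mathbf x))}.$$
Averaged over $u$, the right sides equal $\psi(m(\mathbf x))=\psi^\gamma(g,\mathbf x,1)$ and $\psi(-M(\mathbf x))=\psi^\gamma(g,\mathbf x,-1)$. By Fubini's theorem, some $u$ satisfies
$$\mathcal R_\phi^\gamma(f_u)\le\mathcal R_\psi^\gamma(g)\le\mathbb E\,\mathcal C_\phi^*(\eta_{\mathbf z})+2\epsilon .$$
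The function $f_u$ is Borel and takes finitely many values. Together with (1), this proves both claims. ∎

## Appendix B. Proof of Lemma 7

Define
$$\omega_y(\alpha)=\inf_{s\in\mathbb R}\Big[\max\{\phi(y\alpha),\phi(ys)\}-\lambda\max\{L(\alpha,y),L(s,y)\}\Big].$$
Grouping the scores $s$ by the value of $L(s,y)$ shows that $\omega_y$ is a minimum of finitely many Borel functions. It is bounded below. Taking infima over $s_+$ and $s_-$ in (5) gives
$$\eta\,\omega_+(\alpha)+(1-\eta)\,\omega_-(\alpha)\ge\mathcal C_\phi^*(\eta)-\lambda\mathcal C_L^*(\eta)-\lambda e(\eta).\tag{10}$$

Since $L$ takes finitely many values, the supremum in $L^\gamma(f,\mathbf x,y)$ is attained at some $\mathbf x'$. For $\mathbf z\in B_2(\mathbf x,\gamma)$, the choice $\alpha=f(\mathbf z)$ and $s=f(\mathbf x')$ gives
$$\phi^\gamma(f,\mathbf x,y)-\lambda L^\gamma(f,\mathbf x,y)\ge\omega_y(f(\mathbf z)).$$
Take expectations, condition the right side on $\mathbf z$, and apply (10). This yields
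$$\mathcal R_\phi^\gamma(f)-\lambda\mathcal R_L^\gamma(f)\ge\mathbb E\,\mathcal C_\phi^*(\eta_{\mathbf z})-\lambda\,\mathbb E\,\mathcal C_L^*(\eta_{\mathbf z})-\lambda\,\mathbb E\,e(\eta_{\mathbf z}).$$
The claim follows because $\mathbb E\,\mathcal C_L^*(\eta_{\mathbf z})\le\mathcal R_L^{\gamma,*}$ by (1). ∎

## Appendix C. Proof of Lemma 8

Write $c=\mathcal C_\phi^*(\theta)=\mathcal C_\phi^*(d)$ and $\kappa=\kappa(\phi)=\lambda d\theta$.

**Step 1: consequences of the hypotheses.** By balance, there are $u_k\in[-\rho,\rho]$ and $v_k>\rho$ whose conditional risks at $\theta$ tend to $c$. Since $\phi\ge0$, the numbers $\phi(\pm u_k)$ and $\phi(\pm v_k)$ are bounded. Pass to a subsequence along which they converge to $u_\pm$ and $v_\pm$. For every $\eta$,
$$\eta u_++(1-\eta)u_-\ge\mathcal C_\phi^*(\eta),\qquad\eta v_++(1-\eta)v_-\ge\mathcal C_\phi^*(\eta),\tag{11}$$
with equality at $\eta=\theta$. Comparing the first inequality at $d$ with the equality at $\theta$ gives $u_-\ge u_+$, and hence $u_-\ge c$. Also $u_\pm\ge p$ and $v_-\ge q$.

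Substituting $v_k$ and $u_k$ into (3) and taking limits gives $\kappa\le\theta[p-v_+]_+$ and $\kappa\le d[q-u_-]_+$. Since $\kappa>0$, we obtain
$$p-\lambda d\ge v_+,\qquad q-\lambda\ge u_--\lambda d\ge\max\{v_+,\,c-\lambda d\}.\tag{12}$$

Fix a triple, and define the affine function
$$A(\eta)=\eta(S_+-\lambda T_+)+(1-\eta)(S_--\lambda T_-).$$
We must prove
$$A(\eta)\ge\mathcal C_\phi^*(\eta)-\lambda\min\{\eta,1-\eta,d\}.\tag{13}$$
The following facts come directly from the definitions.

- (a) $\eta S_++(1-\eta)S_-\ge\mathcal C_\phi(\alpha,\eta)\ge\mathcal C_\phi^*(\eta)$.
- (b) If $T_y=d$, then $S_y\ge p$. If $T_y=1$, then $S_y\ge q$. If $T_y=0$, then $T_{-y}=1$.
- (c) Replacing the triple by $(-\alpha,-s_-,-s_+)$ swaps the two labels and replaces $A(\eta)$ by $A(1-\eta)$.

**Step 2: every triple satisfies $A(\theta)\ge c-\lambda d$.** Suppose first that $T_+\ne1$. By (b), $(T_+,T_-)$ is $(0,1)$, $(d,d)$ or $(d,1)$.

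In the first two cases, $\theta T_++dT_-=d$, and (a) gives the claim. In the third case, $\alpha\ge-\rho$, so (b) and (3) give $\theta S_++dS_-\ge c+\kappa$. Therefore
$$A(\theta)\ge c+\kappa-\lambda(\theta d+d)=c-\lambda d .$$
By (c), we have also shown that $A(d)\ge c-\lambda d$ whenever $T_-\ne1$.

Now suppose that $T_+=1$. By (12), $A(1)\ge q-\lambda\ge c-\lambda d$. The same lower bound holds at $\eta=d$ if $T_-\ne1$, as just shown. It holds at $\eta=0$ if $T_-=1$, again by (12). In either case it holds at $\theta$, because $A$ is affine.

**Step 3: $\eta\in[\theta,1]$.** If $T_+=0$, then $T_-=1$, and (13) is (a). Otherwise, (b) and (12) give $A(1)\ge v_+$. The affine function
$$V(\eta)=\eta v_++(1-\eta)v_--\lambda(1-\eta)$$
has $V(1)=v_+$ and $V(\theta)=c-\lambda d$. Hence $A\ge V$ on $[\theta,1]$, and (11) gives (13). The range $\eta\in[0,d]$ follows by (c).

**Step 4: $\eta\in[d,\theta]$.** If $T_+=T_-=d$, then (13) is (a). Otherwise one of $T_\pm$ equals $1$, and by (c) we may assume that $T_-=1$. Then $A(0)\ge q-\lambda\ge u_--\lambda d$. The affine function
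$$U(\eta)=\eta u_++(1-\eta)u_--\lambda d$$
has $U(0)=u_--\lambda d$ and $U(\theta)=c-\lambda d$. Hence $A\ge U$ on $[0,\theta]$, and (11) gives (13). ∎

## Appendix D. Proof of Theorem 5

**Sufficiency.** Combine Lemmas 8 and 7, and optimize over attacks using Lemma 6. This gives (4), which implies consistency.

**Necessity of balance.** Under $\mathcal P_{\mathbf 0,\eta}$, the optimal adversarial risk of a loss $L$ is $\mathcal C_L^*(\eta)$, and constant functions approach it. Take a sequence of constants that minimizes the surrogate risk.

If $d<\eta<\theta$, consistency forces these constants eventually into $[-\rho,\rho]$. Hence $\inf_{|\alpha|\le\rho}\mathcal C_\phi(\alpha,\eta)=\mathcal C_\phi^*(\eta)$. If $\eta>\theta$, it forces them eventually into $(\rho,\infty)$. Hence $\inf_{\alpha>\rho}\mathcal C_\phi(\alpha,\eta)=\mathcal C_\phi^*(\eta)$. By continuity, both identities hold at $\theta$.

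**Necessity of a positive barrier, and optimality.** Let $\tau=\min\{\gamma,1\}$, $\mathbf x_\pm=\pm\tau\mathbf e_1$ and $\mathbf z_\pm=\pm(\tau+\gamma)\mathbf e_1$. Put mass $\theta$ on $(\mathbf x_+,1)$ and mass $d$ on $(\mathbf x_-,-1)$. Both perturbation balls contain $\mathbf 0$. So the optimal surrogate and target risks are $\mathcal C_\phi^*(\theta)$ and $d$, and constant functions approach them. Each $\mathbf z_y$ lies in the ball around $\mathbf x_y$ and not in the other ball.

Choose $\alpha_k\ge-\rho$ approaching the infimum in (3). Choose $s_k\in[-\rho,\rho]$ with $\phi(s_k)\to p$, and $t_k<-\rho$ with $\phi(t_k)\to q$. Let $f_k(\mathbf z_+)=s_k$, $f_k(\mathbf z_-)=-t_k$, and $f_k=\alpha_k$ elsewhere.

The target loss of $f_k$ is $d$ on the positive example and $1$ on the negative example. Therefore
$$\Delta\mathcal R^\gamma_{\ell_d}(f_k)=d\theta,\qquad\Delta\mathcal R_\phi^\gamma(f_k)\to\kappa(\phi).$$
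If $\kappa(\phi)=0$, consistency fails. If $\kappa(\phi)>0$, no constant below $d\theta/\kappa(\phi)$ is valid in (4). ∎

## Appendix E. Proof of Theorem 9

Here $p=\phi(\rho)$ and $q=\phi(-\rho)$. The bracket in (3) is at least $\theta p+dq=\mathcal C_\phi(\rho,\theta)$, with equality at $\alpha=\rho$. This gives the formula for $\kappa(\phi)$. For $\alpha<0$ we have $\mathcal C_\phi(\alpha,\theta)\ge\mathcal C_\phi(-\alpha,\theta)$, so scores below $-\rho$ do not affect $\mathcal C_\phi^*(\theta)$. The criterion therefore reduces to (6).

**Part 1.** Since $\mathcal H$ contains the constants, the optimal risks over $\mathcal H$ and $\mathcal H_{\rm all}$ agree under each $\mathcal P_{\mathbf x,\eta}$. So (6) implies uniform calibration, by (4).

Conversely, calibration implies balance by the argument in Appendix D, which uses only constants and the distributions $\mathcal P_{\mathbf 0,\eta}$. Now consider $f_k(\mathbf x)=\rho+x_1/k$ under $\mathcal P_{\mathbf 0,\theta}$. Its target excess is $d\theta$ for large $k$, and its surrogate excess tends to $\kappa(\phi)$. Hence $\kappa(\phi)>0$.

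**Part 2.** Consistency implies calibration, and hence (6). For the converse and the bound, it suffices to prove $\inf_{\mathcal H}\mathcal R_\phi^\gamma=\mathcal R_\phi^{\gamma,*}$, because the target $\mathcal H$-excess risk is at most $\Delta\mathcal R_{\ell_d}^\gamma$.

By Lemma 6, we need only compete with a Borel function $f$ that takes finitely many values $t_0<\dots<t_k$. Let $m(\mathbf x)$ and $M(\mathbf x)$ be its minimum and maximum on $B_2(\mathbf x,\gamma)$. By inner regularity, there are compact sets $E_i^+\subseteq\{m=t_i\}$ and $E_i^-\subseteq\{M=t_i\}$ such that $\Pr(\mathbf x\notin\bigcup_iE_i^y)\le\epsilon$.

The sets $N_i^\pm=E_i^\pm+B_2(\mathbf 0,\gamma)$ are compact. We have $f\ge t_i$ on $N_i^+$ and $f\le t_j$ on $N_j^-$. For $i>j$, these two sets are therefore disjoint and at positive distance. Omitting empty sets, define
$$g(\mathbf x)=\max\Big\{t_0,\ \max_i\big[t_i-\Lambda\operatorname{dist}(\mathbf x,N_i^+)\big]\Big\}.$$
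This function is continuous and takes values in $[t_0,t_k]$. For large $\Lambda$, it satisfies $g\ge t_i$ on $N_i^+$ and $g\le t_j$ on $N_j^-$. Since $\phi$ is non-increasing,
$$\mathcal R_\phi^\gamma(g)\le\mathcal R_\phi^\gamma(f)+\epsilon\max\{\phi(t_0),\phi(-t_k)\}.$$
Finally, approximate $g$ uniformly on $B_2(\mathbf 0,1+\gamma)$ by members of $\mathcal H$. Their risks converge to $\mathcal R_\phi^\gamma(g)$, because $\phi$ is uniformly continuous on bounded intervals. Let $\epsilon\to0$. ∎

## Appendix F. Proofs of Theorem 10 and Corollary 11

At an input of norm $r$, the attainable scores form the interval $[-r,r]$. The target conditional risk is constant on each of five cells:

| Cell | $\alpha<-b$ | $-b\le\alpha<-a$ | $-a\le\alpha\le a$ | $a<\alpha\le b$ | $\alpha>b$ |
|---|---|---|---|---|---|
| Target risk | $\eta$ | $d+\theta\eta$ | $d$ | $d+\theta(1-\eta)$ | $1-\eta$ |
| Surrogate infimum, for $r>b$ | $K_r(1-\eta)$ | $J(1-\eta)$ | $I(\eta)$ | $J(\eta)$ | $K_r(\eta)$ |

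Intersect the cells with $[-r,r]$. Call a nonempty cell *bad* if its target risk is not minimal. Calibration holds exactly when, for all $r$ and $\eta$, the surrogate infimum on each bad cell exceeds the surrogate infimum on $[-r,r]$. Note that $I(\eta)=I(1-\eta)$.

**Necessity.** Take $r=b$. For $0<\eta<1$, only the middle cell is optimal, which gives (7) for these $\eta$. By continuity, $J(1)\ge I(1)=I(0)$. At $\eta=0$ the overall infimum is therefore $\min\{I(0),J(0)\}$. The cell $(a,b]$ is bad at $\eta=0$, so $J(0)>I(0)$.

Now take $r>b$. For $d<\eta<\theta$, only the middle cell is optimal, which gives (8) on this open interval. For $\eta>\theta$, only $(b,r]$ is optimal, which gives (9). By continuity, $K_r(\theta)=I(\theta)$.

At $\eta=d$, the optimal cells are the middle cell and $[-r,-b)$. Both have surrogate infimum $I(d)$, which must then be the overall infimum. Since $(b,r]$ is bad, $K_r(d)>I(d)$.

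**Sufficiency.** By symmetry, it is enough to check three cells.

- For $\eta<1$, the cell $(a,\min\{b,r\}]$ has infimum at least $J(\eta)>I(\eta)$. For $\eta=1$, it is bad only if $r>b$. In that case $J(1)\ge I(1)>K_r(1)$, by continuity and (9).
- The middle cell is bad only if $r>b$ and $\eta\notin[d,\theta]$. Apply (9) at $\max\{\eta,1-\eta\}$.
- The cell $(b,r]$ is bad only if $\eta<\theta$. Apply (8) if $\eta\ge d$. Otherwise, (9) at $1-\eta$ gives $K_r(\eta)>K_r(1-\eta)$.

**Uniformity.** For $r>b$, the target excess of each cell is independent of $r$. For a calibrated loss, each gap in (8) and (9) is the infimal surrogate excess of a bad cell. So uniform calibration bounds these gaps away from zero for each fixed $\eta$.

Conversely, assume these bounds. The sufficiency argument then gives $\delta(\eta)>0$ such that, for all $r$, every bad score has surrogate excess at least $\delta(\eta)$.

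If uniform calibration failed, there would be $(r_k,\alpha_k,\eta_k)$ with target excess at least some $\epsilon>0$ and surrogate excess tending to zero. Pass to a subsequence with $\eta_k\to\eta$. Since both losses are bounded on $[-1,1]$, both excesses are Lipschitz in $\eta$, uniformly in $r$ and $\alpha$. Replacing $\eta_k$ by $\eta$ therefore contradicts $\delta(\eta)>0$. ∎

**Proof of Corollary 11.** Suppose that $\ell$ is calibrated, and fix $\eta\in(\theta,1)$. By (9), $K_r(\eta)<I(\eta)$ for every $r>b$. Let $r\downarrow b$. Continuity at $\pm b$ gives $\mathcal C_\ell(b,\eta)\le I(\eta)$. Hence $J(\eta)\le I(\eta)$, which contradicts (7). ∎

## Appendix G. Proof of Theorem 12

Put $h(t)=\ell_d(t-\gamma)$. If $\ell=c_1h+c_0$ almost everywhere, the risks satisfy the same relation for every distribution in $\mathcal D$. This proves sufficiency.

For necessity, let $\sigma$ be the uniform probability on the unit sphere, and let $\nu$ be the law of one coordinate. The measure $\nu$ is equivalent to Lebesgue measure on $[-1,1]$. Let $G_k$ be its orthogonal polynomials, normalized by $G_k(1)=1$. They are complete in $L^2(\nu)$.

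The Funk–Hecke theorem (Groemer, 1996) states that, for bounded Borel $g$ and any spherical harmonic $Y$ of degree $k$,
$$\int g(\mathbf w\cdot\mathbf x)Y(\mathbf x)\,d\sigma(\mathbf x)=\hat g_k\,Y(\mathbf w),\qquad\hat g_k=\int g\,G_k\,d\nu .$$
We have $G_1(t)=t$. Also $h(t)\le h(-t)$ for $t>0$, strictly for $t>a$. Hence $\hat h_1<0$.

We use distributions with $y=1$ and input density $1+\tau Y$ with respect to $\sigma$. Here $Y$ is a finite sum of harmonics of positive degree, and $\tau>0$ is small. These distributions belong to $\mathcal D$, and both risks are smooth in $\mathbf w$. By consistency, every minimizer of the surrogate risk minimizes the target risk.

First take $Y=Y_1$, where $Y_1(\mathbf x)=x_1$. The two risks are $\hat\ell_0+\tau\hat\ell_1w_1$ and $\hat h_0+\tau\hat h_1w_1$. The second is minimized only at $\mathbf e_1$, so $\hat\ell_1<0$.

For $k\ge2$, choose a harmonic $Y_k$ of degree $k$ whose spherical gradient at $\mathbf e_1$ is nonzero. A suitable rotation of any nonzero harmonic of that degree will do. Take $Y=Y_1+\epsilon Y_k$, and let $\mathbf w_\epsilon$ minimize the surrogate risk. Then $\mathbf w_\epsilon$ minimizes $\hat\ell_1Y_1+\epsilon\hat\ell_kY_k$, so $\mathbf w_\epsilon\to\mathbf e_1$ as $\epsilon\to0$. It is a critical point of both risks:
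$$\hat\ell_1\nabla Y_1(\mathbf w_\epsilon)+\epsilon\hat\ell_k\nabla Y_k(\mathbf w_\epsilon)=0,\qquad\hat h_1\nabla Y_1(\mathbf w_\epsilon)+\epsilon\hat h_k\nabla Y_k(\mathbf w_\epsilon)=0 .$$
For small $\epsilon>0$ we have $\nabla Y_k(\mathbf w_\epsilon)\ne0$, and therefore $\hat h_1\hat\ell_k=\hat\ell_1\hat h_k$.

Put $c_1=\hat\ell_1/\hat h_1>0$. Then $\ell-c_1h$ is orthogonal to every $G_k$ with $k\ge1$. It is thus constant almost everywhere. ∎

## Appendix H. Proof of Theorem 13

We verify (5) with $L=\ell_{01}$, $\lambda=\kappa_\xi/(\frac12+\xi)$ and $e(\eta)=(\frac12+\xi)\mathbf 1_{\{|\eta-1/2|<\xi\}}$. The bound then follows from Lemma 7.

We use fact (a) of Appendix C, the inequality $T_++T_-\ge1$, and the implication $T_y=1\Rightarrow S_y\ge\phi(0)$. These facts are symmetric in the labels, so we may assume $\eta\ge\frac12$.

The target excess $\eta T_++(1-\eta)T_--(1-\eta)$ is at most $\eta$. If $\eta<\frac12+\xi$, the left side of (5) is therefore negative, while the right side is nonnegative.

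Suppose that $\eta\ge\frac12+\xi$. On $[\frac12,1]$, the infimum defining $\mathcal C_\phi^*$ may be restricted to nonnegative scores. Hence
$$H(\eta):=\frac{\phi(0)-\mathcal C_\phi^*(\eta)}{\eta}=\sup_{t\ge0}\Big[\phi(0)-\phi(t)-\frac{1-\eta}{\eta}\big(\phi(-t)-\phi(0)\big)\Big]$$
is non-decreasing on this interval, and so $H(\eta)\ge\lambda$. There are three cases.

- If $(T_+,T_-)=(0,1)$, the target excess is zero.
- If $(T_+,T_-)=(1,1)$, the target excess is $\eta$, and the surrogate excess is at least $\eta H(\eta)$.
- If $(T_+,T_-)=(1,0)$, the target excess is $2\eta-1$. Using $\mathcal C_\phi^*(1-\eta)=\mathcal C_\phi^*(\eta)$,
$$\eta S_++(1-\eta)S_-=\frac{1-\eta}{\eta}\big[(1-\eta)S_++\eta S_-\big]+\frac{2\eta-1}{\eta}S_+\ge\mathcal C_\phi^*(\eta)+(2\eta-1)H(\eta).$$

In each case (5) holds.

For optimality, take $\mathcal P_{\mathbf 0,1/2+\xi}$. The attack $\mathbf z=\mathbf x$ is optimal, and the probability term vanishes. The functions $f_k(\mathbf x)=x_1/k$ have target excess $\frac12+\xi$, and their surrogate excess tends to $\kappa_\xi$. ∎

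## Appendix I. Proofs of Propositions 14 and 15

Both functions $\chi$ satisfy $1-\chi(-t)=\chi(t+2m)$. Here $m=s\ge0$ for the sigmoid, and $m=s+(\mu-\mu^2)/2>0$ for the ramp. Expanding the conditional risk gives
$$\mathcal C_{\phi_d}(\alpha,\theta)=d+d\theta\,E(\alpha-\rho)+F(\alpha+\rho),\tag{14}$$
where
$$E(t)=\chi(t)+\chi(-t)-1=\chi(|t|)-\chi(|t|+2m),\qquad F(t)=\theta^2\chi(t)-d^2\chi(t+2m).$$
We have $E\ge0$ and $(\theta^2-d^2)\chi\le F\le\theta^2\chi$, and both functions tend to zero at $+\infty$. Therefore
$$\mathcal C_{\phi_d}^*(\theta)=\inf_{\alpha>\rho}\mathcal C_{\phi_d}(\alpha,\theta)=d .$$
So $\phi_d$ is balanced exactly when some $\alpha\in[-\rho,\rho]$ satisfies $E(\alpha-\rho)=0$ and $\chi(\alpha+\rho)=0$.

**Proof of Proposition 14.** The sigmoid never vanishes, so $\phi_d$ is not balanced.

For the second claim, let $w\in[d-\chi(\rho),d]$. The hypothesis gives $w>0$, so $\phi_w$ is non-increasing. We have $\mathcal C_{\phi_w}(\alpha,\theta)=\mathcal C_{\phi_d}(\alpha,\theta)-(d-w)D(\alpha)$, where
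$$D(\alpha)=\theta\big[\chi(\alpha-\rho)-\chi(\alpha+\rho)\big]+d\big[\chi(-\alpha-\rho)-\chi(\rho-\alpha)\big].$$
Since $1-\chi(\rho-\alpha)=\chi(\alpha-\rho+2s)\le\chi(\alpha-\rho)$, we get $D(\alpha)\le\chi(\alpha-\rho)$.

The ratio $\chi(t+2s)/\chi(t)$ is non-increasing in $t$, and equals $e^{-\mu s}$ at $t=0$. Hence, for $\alpha\ge\rho$, (14) gives
$$\mathcal C_{\phi_w}(\alpha,\theta)-d\ge\big[d\theta(1-e^{-\mu s})-\chi(\rho)\big]\chi(\alpha-\rho)>0 .$$
The left side tends to zero as $\alpha\to\infty$. Thus $\inf_{\alpha>\rho}\mathcal C_{\phi_w}(\alpha,\theta)=d<\mathcal C_{\phi_w}(\rho,\theta)$.

The quantity $\min_{|\alpha|\le\rho}\mathcal C_{\phi_w}(\alpha,\theta)$ is continuous in $w$. It exceeds $d$ at $w=d$. At $w=d-\chi(\rho)$, it is at most $\phi_w(0)\le w+\chi(\rho)=d$. So it equals $d$ for some $w\in[d-\chi(\rho),d)$, and (6) holds for that $w$. ∎

**Proof of Proposition 15.** The ramp is strictly decreasing on $[s-\mu^2,s+\mu]$, and vanishes exactly on $[s+\mu,\infty)$. Since $2m>\max\{0,s-\mu^2\}$, we have $E(t)=0$ exactly when $|t|\ge s+\mu$.

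Balance therefore means that some $\alpha\in[-\rho,\rho]$ satisfies both $\rho-\alpha\ge s+\mu$ and $\rho+\alpha\ge s+\mu$. This holds if and only if $s+\mu\le\rho$.

In that case $F(2\rho)=0$. By (14) and Theorem 9, the barrier of $(1+\mu)\phi_d$ is
$$(1+\mu)\,d\theta\,\big(2\chi(0)-1\big)=d\theta\,\min\{1+\mu,\;1-\mu+2s/\mu\}>0 .$$
Theorems 5 and 9 now give consistency and the stated constant. ∎
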